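# Fixed-Parameter Time Beats Polynomial Time for Complete Metric k-Median

Claude

*Autonomous unpublished manuscript*

In the complete metric $k$-median problem, every point of a finite metric space is both a client and a possible facility. Using the recently announced Unique Games Theorem, we prove that this problem is NP-hard to approximate within 1.488, even when all distances are 1, 2, or 3. We also give a randomized algorithm with factor $1.47+\epsilon$ that runs in time $f(k,\epsilon)n^{O_\epsilon(1)}$ on every metric. Hence fixed-parameter algorithms approximate the problem strictly better than polynomial time algorithms, unless $NP\subseteq BPP$. For distances 1, 2, and 3 we determine the fixed-parameter threshold exactly: it is $29/20$, assuming the randomized Exponential Time Hypothesis. The reduction from unique games also raises the inapproximability bound of Guha and Khuller for complete metric facility location with uniform costs from 1.278 to 1.323.

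## 1. INTRODUCTION

Let $(\mathcal M,d)$ be a metric space on $n$ points. The *service cost* of a set $C\subseteq\mathcal M$ of open facilities is $\sum_{v\in\mathcal M}d(v,C)$. The *complete metric $k$-median problem* asks for at most $k$ facilities with minimum service cost. In *complete metric facility location with uniform costs*, each facility has the same price, and we minimize the total price plus the service cost. In the *supplier* versions of these problems, facilities may be opened only at designated points. An algorithm is *fixed-parameter* (FPT) if it runs in time $f(k)n^{O(1)}$.

The supplier versions are now understood. The reduction of Guha and Khuller [6] gives lower bounds of 1.463 for facility location and $1+2/e$ for $k$-median (see [9]). Cohen-Addad, Gupta, Kumar, Lee, and Li [3] showed that $1+2/e$ is the FPT threshold for $k$-median, assuming Gap-ETH. Very recently the factor $1+2/e+\epsilon$ was attained in polynomial time [14], and the bound for facility location was matched as well [8]. So for the supplier version, FPT time gives no better factor than polynomial time.

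Much less is known about the complete metric versions. Here an algorithm may open a client, which weakens the reduction of [6] to 1.278 for facility location and $1+1/e$ for $k$-median. Anand and Lee [1] gave an FPT algorithm for $k$-median with factor 1.546. They also proved a lower bound of 1.416 for polynomial time, under the Unique Games Conjecture. They raised the possibility that the two thresholds coincide, and asked for either of them to be determined.

### Outline of Results

We show that the two thresholds are different, unless $NP\subseteq BPP$.

In Section 3 we prove that complete metric $k$-median is NP-hard to approximate within 1.488, and complete metric facility location with uniform costs within 1.323. Both bounds hold when all nonzero distances are 1, 2, or 3. They rely on the Unique Games Theorem [15], which is a recent preprint. Without it, these bounds and the separation are conditional on the Unique Games Conjecture. We also prove a lower bound of $29/20$ for FPT algorithms under the Exponential Time Hypothesis (ETH).

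In Section 4 we give a randomized FPT algorithm with factor $1.47+\epsilon$ for every metric, which completes the separation. In Section 5 we obtain the factor $29/20+\epsilon$ for distances 1, 2, and 3. This is optimal under the randomized ETH.

We do not determine the thresholds for general metrics. Under the assumptions above, the FPT threshold lies in $[1.45,1.47]$ and the polynomial time threshold lies in $[1.488,\,1+2/e]$.

## 2. PRELIMINARIES

A *projection game* is a bipartite multigraph with sides $U$ and $W$ in which all vertices of $U$ have the same degree. Each edge $e=(u,w)$ carries a map $\pi_e$ from the labels of $u$ to the labels of $w$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $w$. The *value* is the largest fraction of edges satisfied by a labeling. The game is *unique* if each $\pi_e$ is a permutation of a common label set $[R]$. A random $w\in W$ always means the endpoint of a uniformly random edge.

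We use the following known results.

**(F1)** For every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$ [15]. Regularity on $U$ may be assumed by [10].

**(F2)** Under ETH, for every $\eta>0$, no algorithm that is FPT in $|U|$ distinguishes projection games of value 1 from those of value at most $\eta$. Guruswami, Lin, Ren, Sun, and Wu [7] prove this with some constant gap for binary constraint systems, parameterized by the number of variables. To obtain the stated form, merge parallel constraints and round their multiplicities, so that their number is bounded in terms of the parameter. Then pass to the constraint–variable game and apply parallel repetition [16].

For a function $f:\mathbb Z_q^R\to[0,1]$, let $Tf(y)=\mathbb E f(z)$, where $z$ is obtained from $y$ by resampling each coordinate uniformly with probability $\sigma>0$. We call $z$ a *noisy copy* of $y$.

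**(F3)** There is a $\theta\in(0,1]$, depending only on $q$ and $\sigma$, such that $\mathbb E(Tf)^2\le(\mathbb Ef)^{1+\theta}$. This follows from hypercontractivity [13, Chapter 10].

**(F4)** Fix a pairwise independent distribution on $\mathbb Z_q^D$ with uniform marginals and full support. Draw the coordinates of $z_1,\dots,z_D\in\mathbb Z_q^R$ independently from it. For every $\delta>0$ there are $\tau>0$ and $K$, independent of $R$, such that
$$\Big|\mathbb E\prod_j f(z_j)-(\mathbb Ef)^D\Big|\le\delta$$
whenever all degree-$K$ influences of $f$ are below $\tau$ (Mossel [12]; see [2, Theorem 2.5]). Degree-$K$ influences are convex in $f$ and sum to at most $K$.

**(F5)** For fixed $\epsilon>0$, one can find in randomized polynomial time a *coreset* $P\subseteq\mathcal M$ of size $O(k\log n)$ with weights $w_v\ge0$. For every set $C$ of at most $k$ facilities, $\sum_{v\in P}w_vd(v,C)$ is within a factor $1\pm\epsilon$ of the service cost of $C$ [5].

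## 3. HARDNESS RESULTS

THEOREM 3.1. *Given* (F1), *it is NP-hard to approximate complete metric $k$-median within* 1.488, *and complete metric facility location with uniform costs within* 1.323. *This holds even if all nonzero distances are* 1, 2, *or* 3.

THEOREM 3.2. *Under ETH, no FPT algorithm approximates complete metric $k$-median within a constant smaller than* $29/20$, *even if all nonzero distances are* 1, 2, *or* 3. *Under the randomized ETH, the same holds for randomized algorithms.*

### 3.1. *Block Systems*

A *block system of arity $D$* consists of a family $\mathcal B$ of disjoint sets, called *blocks*, whose elements are *sites*, together with a probability distribution on *tests*. Each test names $D$ blocks, possibly with repetition, and is adjacent to some of their sites.

For a set $A$ of sites and a set $X$ of blocks, let $\operatorname{miss}(A,X)$ be the probability that a test is adjacent to no site of $A$ and names no block of $X$. For an integer $q<D$, put
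$$f(b)=\mathbf 1[b\notin X]\,(1-q/D)^{|A\cap b|}\qquad(b\in\mathcal B).$$
The problem $\mathrm{Gap}(D,q,\delta)$ is to distinguish the following two cases.

* *Yes.* Some $A$ with $|A|\le|\mathcal B|/q$ has $\operatorname{miss}(A,\emptyset)\le\delta$.
* *No.* All $A$ and $X$ satisfy $\operatorname{miss}(A,X)\ge(\mathbb E_b f(b))^D-\delta$, where $b$ is uniform.

LEMMA 3.3. *Given* (F1), *the problem $\mathrm{Gap}(q+1,q,\delta)$ is NP-hard for all $q\ge2$ and $\delta>0$.*

LEMMA 3.4. *Under ETH, the problem $\mathrm{Gap}(2,1,\delta)$ is not FPT in $|\mathcal B|$, for any $\delta>0$.*

We first deduce the theorems. Charging an open client with the $D$ blocks that it names is an idea from [1].

*Proof of Theorems* 3.1 *and* 3.2. Let $M$ be $1/\delta$ times the total number of sites, tests, and blocks. The points of the metric are the sites and $\lceil Mp\rceil$ copies of each test of probability $p$. Distances are shortest path distances in the bipartite adjacency graph, truncated at 3. In the Yes case, $|\mathcal B|/q$ facilities give service cost at most $(1+5\delta)M$.

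In the No case, let $C$ consist of a set $A$ of sites and a set $B$ of test copies, with $|C|\le|\mathcal B|$. Let $X$ be the set of blocks named by $B$, so that $|X|\le D|B|$. A test copy outside $C$ is at distance at least 2 from $C$ if it is not adjacent to $A$. It is at distance 3 if, in addition, it names no block of $X$. The service cost is therefore at least
$$M\big(1+\xi_1^D+\xi_2^D-5\delta\big),$$
where $\xi_1$ and $\xi_2$ are the values of $\mathbb E_bf(b)$ for $(A,\emptyset)$ and $(A,X)$. Put $\gamma=q|C|/|\mathcal B|$.

*Case* (a). $D=q+1$. We have $\xi_1\ge1-\frac qD|A|/|\mathcal B|$ and $\xi_1-\xi_2\le D|B|/|\mathcal B|$. Hence
$$\Big(D-\frac qD\Big)\xi_1+\frac qD\,\xi_2\ \ge\ D-\gamma .$$
Hölder's inequality gives
$$\xi_1^D+\xi_2^D\ge\frac{(D-\gamma)^D}{K_D},\qquad K_D=\Big[\Big(D-\frac qD\Big)^{D/q}+\Big(\frac qD\Big)^{D/q}\Big]^q .$$

For $k$-median take $D=4$ and $k=|\mathcal B|/3$, so that $\gamma\le1$. Since $K_4<165.97$, we get $81/K_4>0.488$.

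For facility location take $D=6$, where $K_6<32341$. The function $S(\gamma)=1+(6-\gamma)^6/32341$ is convex, and $S(1.323)>1.3236$. Let $\lambda=-S'(1.323)\approx0.415$, and let each facility cost $5\lambda M/|\mathcal B|$. Up to $O(\delta M)$, the total cost is at most $(1+\lambda)M$ in the Yes case. In the No case it is at least
$$(\lambda\gamma+S(\gamma))M\ge(1.323\lambda+1.3236)M.$$
A solution with $|C|>|\mathcal B|$ pays more than this for its facilities alone. Taking $\delta$ small proves Theorem 3.1.

*Case* (b). $D=2$, $q=1$, and $k=|\mathcal B|$. For every integer $a\ge0$ and $x\in\{0,1\}$,
$$2^{-a}(3-x)+a+x/2\ge5/2.$$
Apply this with $a=|A\cap b|$ and $x=\mathbf 1[b\in X]$, and average over $b$. This gives $2\xi_1+\xi_2\ge5/2-\gamma\ge3/2$. By Cauchy–Schwarz, $\xi_1^2+\xi_2^2\ge9/20$, which proves Theorem 3.2. ∎

### 3.2. *Hardness for Polynomial Time*

Anand and Lee [1], following [2], use pairwise independence to hide a set of density $1/q$ that meets almost every test. In our terms, each of their blocks has one site, which serves every test naming that block. We give each block one site per label, and let the test appoint a single *winner* for each label. The intended solution needs only the winners. Any other solution finds that a site serves only a $q/D$ fraction of the tests naming its block.

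*Proof of Lemma* 3.3. Let $D=q+1$. Draw $(y_1,\dots,y_D,\omega)\in\mathbb Z_q^D\times[D]$ as follows. The winner $\omega$ is uniform. With probability $1/q^2$, all $y_j$ are 0. Otherwise $y_\omega=0$, and the other entries are independent uniform nonzero elements. Then
$$\Pr[y_j=0]=\frac1{q^2}+\frac{1-1/q^2}{q+1}=\frac1q,$$
and two given entries both vanish with probability $1/q^2$. So the $y_j$ are uniform and pairwise independent. Given $y_j$, the probability that $\omega=j$ is $q/D$ if $y_j=0$, and 0 otherwise.

Take a unique game from (F1), and let $\sigma=\delta/2$. There is a block $(u,x)$ for each $u\in U$ and $x\in\mathbb Z_q^R$. Its sites are $(u,x,a)$ for $a\in[R]$. A test is generated in three steps.

1. Choose a random $w$, and independent uniform edges $e_j=(u_j,w)$ for $j\in[D]$.
2. For each $c\in[R]$, independently draw $(y_1(c),\dots,y_D(c),\omega(c))$ as above. Let $z_1,\dots,z_D$ be independent noisy copies of $y_1,\dots,y_D$.
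3. For each $j$, name the block $(u_j,z_j\circ\pi_{e_j})$. The test is adjacent to site $a$ of this block if $\omega(\pi_{e_j}(a))=j$.

The system has polynomial size.

Suppose that a labeling $(a_u),(c_w)$ satisfies a $1-\eta$ fraction of the edges. Open $(u,x,a_u)$ whenever $x(a_u)=0$. This uses $|\mathcal B|/q$ sites. For $j=\omega(c_w)$ we have $y_j(c_w)=0$. So the test is adjacent to an open site unless one of its edges is violated or $z_j(c_w)$ was resampled. These events have total probability at most $D\eta+\sigma\le\delta$.

Now suppose that the game has value at most $\eta$, and fix $A$ and $X$. Choose $L$ with $D(1-q/D)^L\le\delta/2$. Add to $X$ all blocks with more than $L$ sites in $A$, and then remove from $A$ all sites in blocks of $X$. This does not increase $\operatorname{miss}(A,X)$, and it lowers $(\mathbb Ef)^D$ by at most $\delta/2$. It therefore suffices to prove the No condition with error $\delta/2$ when every block has at most $L$ sites in $A$.

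For an edge $e=(u,w)$ and a string $z$, write $b(e,z)=(u,z\circ\pi_e)$. Let $S(e,z)\subseteq[R]$ be the image under $\pi_e$ of the labels of the sites in $A\cap b(e,z)$. With $e$ a uniform edge at $w$, define
$$p_{w,c}(z)=\Pr_e[c\in S(e,z)],\qquad f_w(z)=\mathbb E_e f(b(e,z)).$$
We claim that
$$\sum_c\mathbb Ep_{w,c}\le L,\qquad \mathbb E_w\max_c\mathbb Ep_{w,c}\le L\eta. \tag{1}$$
The first bound is immediate. For the second, label $w$ by a maximizing $c$. Label $u$ by a uniform site of $A$ in the block $(u,x)$, for a uniform $x$, if there is such a site. The expected fraction of satisfied edges is at least $\mathbb E_w\max_c\mathbb Ep_{w,c}/L$.

*Removing the winners.* Let $h_j(c)=\mathbf 1[\omega(c)=j]$. With $z$ a noisy copy of $y$, define
$$G_w(y,h)=\mathbb E_{e,z}\Big[\mathbf 1[b(e,z)\notin X]\prod_{c\in S(e,z)}(1-h(c))\Big].$$
Then $\operatorname{miss}(A,X)=\mathbb E\prod_jG_w(y_j,h_j)$.

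Let $F_w(y)=\mathbb E[G_w(y_j,h_j)\mid y_j=y]$, which does not depend on $j$. Given $y_j$, the bits $h_j(c)$ are independent, and each is 1 with probability at most $q/D$. Hence $F_w\ge Tf_w$ pointwise.

Given $y_j=y$, two terms of the average defining $G_w$ are independent when their sets $S(e,z)$ are disjoint. So the conditional variance of $G_w$ is at most the probability that two independent sets $S(e,z)$ meet. This is at most $\sum_c(Tp_{w,c}(y))^2$. By (F3), (1), and concavity,
$$\mathbb E\big(G_w(y_j,h_j)-F_w(y_j)\big)^2\le\mathbb E_w\sum_c(\mathbb Ep_{w,c})^{1+\theta}\le L(L\eta)^\theta .$$
Replacing the $D$ factors one at a time gives
$$\operatorname{miss}(A,X)\ge\mathbb E\prod_jf_w(z_j)-D\sqrt{L(L\eta)^\theta}. \tag{2}$$

*Decoupling the blocks.* The coordinates of $(z_1,\dots,z_D)$ satisfy the hypothesis of (F4). Take $\tau$ and $K$ for the error $\delta/4$. Call $w$ *bad* if some coordinate $c$ has degree-$K$ influence at least $\tau$ on $f_w$.

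If $w$ is bad, then by convexity the label $\pi_e^{-1}(c)$ has degree-$K$ influence at least $\tau/2$ on $f(u,\cdot)$ for at least a $\tau/2$ fraction of the edges $e=(u,w)$. Each $u$ has at most $2K/\tau$ such labels. Give $u$ one of them at random, and give $w$ the label $c$. This shows that $\Pr[w\text{ is bad}]\le4K\eta/\tau^2$.

By (F4) and Jensen's inequality,
$$\mathbb E\prod_jf_w(z_j)\ge(\mathbb E_bf(b))^D-\delta/4-4K\eta/\tau^2 .$$
Together with (2), this proves the No condition once $\eta$ is small enough. ∎

### 3.3. *Hardness for Fixed-Parameter Time*

An FPT algorithm can guess which blocks are used, so now every block is used. The test is a form of Feige's partition gadget [4].

*Proof of Lemma* 3.4. Choose $L$ as above and take a game from (F2). The blocks are the vertices $u\in U$, and their sites are their labels.

A test chooses a random $w$ and two independent edges $e_j=(u_j,w)$. It also chooses a map $\omega$ from the labels of $w$ to $\{1,2\}$, out of a $2L$-wise independent uniform family of polynomial size. It names $u_1$ and $u_2$, and is adjacent to label $a$ of $u_j$ if $\omega(\pi_{e_j}(a))=j$. A labeling of value 1 meets every test.

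If the value is at most $\eta$, assume as before that each block has at most $L$ sites in $A$. The argument for (1) shows that the projections of $A\cap u_1$ and $A\cap u_2$ meet with probability at most $L^2\eta$. When they are disjoint, the test counts toward $\operatorname{miss}(A,X)$ with conditional probability $f(u_1)f(u_2)$. Jensen's inequality over $w$ now gives $\operatorname{miss}(A,X)\ge(\mathbb Ef)^2-L^2\eta$. ∎

## 4. FIXED-PARAMETER APPROXIMATION ALGORITHM

THEOREM 4.1. *For every fixed $\epsilon>0$, there is a randomized FPT algorithm with factor $1.47+\epsilon$ for complete metric $k$-median.*

As in [3], we guess the client nearest to each optimal facility. As in [1], we sometimes open a client in place of a facility. The new step is to let one open client act as a backup for several facilities.

### 4.1. *Guessing the Backups*

Assume that $k<n$ and that $\epsilon$ is small. Fix an optimal solution $O=\{o_1,\dots,o_k\}$. Using a constant factor solution, scale the metric so that the optimum lies between $n/\epsilon$ and $O(n/\epsilon)$.

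Compute a coreset $P$, and add to it the facilities of that solution with weight 0. The total weight is at most $4n$, as one sees by applying (F5) to each endpoint of a diameter.

Now raise all distances below 1 to 1, *including $d(v,v)$*. This preserves the triangle inequality and changes costs by $O(n)$. From here on, $\operatorname{cost}(C)=\sum_{v\in P}w_vd(v,C)$ and $Z=\operatorname{cost}(O)$. It suffices to find a solution of cost at most $(1.47+O(\epsilon))Z$.

LEMMA 4.2. *In FPT time one can list guesses, one of which gives for each $i\in[k]$ a point $\lambda_i\in P$, a radius $r_i\ge d(o_i,\lambda_i)$, a set $P_i\subseteq P$, and a function $\ell_i$ on $P$, such that:*

(a) *$r_i\le\ell_i(v)\le\max(r_i,d(v,o_i))\le(1+\epsilon)d(v,o_i)$ for all $v\in P$. In particular, $\ell_i(\lambda_i)=r_i$.*

(b) *$d(v,\lambda_i)\le\ell_i(v)+r_i$ for all $v\in P$.*

(c) *$P_i$ contains every $v\in P$ whose nearest optimal facility is $o_i$, and for every $b\in P$,*
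$$\sum_{v\in P_i}w_v\big(d(v,b)-\ell_i(v)-\ell_i(b)\big)^+\le\epsilon Z/k^2 .$$

*Proof.* Guess the point $\lambda_i\in P$ nearest to $o_i$. Guess $r_i$, their distance rounded up to a power of $1+\epsilon$. There are $O(\log n)$ choices for $r_i$.

The number $m(v)=\min_j(d(v,\lambda_j)+r_j)$ lies between $d(v,O)$ and $4d(v,O)$. Let $P_i=\{v:r_i\le2m(v)\}$. This set contains the required points, and $r_iw(P_i)\le8Z$.

The rest is a fingerprint argument in the manner of Kleitman and Winston [11]. Let $\delta=\epsilon/(16k^2)$. We maintain sample points $s$ with numbers $a_s\ge d(s,o_i)$, starting from the sample $\lambda_i$ with the number $r_i$. Put
$$\ell^0(v)=\max_s(d(v,s)-a_s),\qquad E(b,x)=\sum_{v\in P_i}w_v\big(d(v,b)-x-\ell^0(v)\big)^+ .$$
At all times, $0\le d(v,o_i)-\ell^0(v)\le2r_i$.

While some $b\in P$ has $E(b,d(b,o_i))>2\delta r_iw(P_i)$, add $b$ as a sample with $a_b\le d(b,o_i)+\delta r_i$. Since $|d(b,o_i)-d(b,\lambda_i)|\le r_i$, we can take $a_b$ from a known list of $O(1/\delta)$ values. Each step raises $\sum_{v\in P_i}w_v\ell^0(v)$ by more than $\delta r_iw(P_i)$, so there are at most $2/\delta$ steps.

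Guess the final samples and their numbers. Let $\ell^1(b)$ be the least $x\ge0$ with $E(b,x)\le2\delta r_iw(P_i)$. Then $\ell^1(b)\le d(b,o_i)$, and $\ell_i=\max(r_i,\ell^0,\ell^1)$ satisfies (a)–(c). The number of guesses is $(k\log n)^{O(k^3)}$ for fixed $\epsilon$, which is FPT. ∎

### 4.2. *The Rounding Algorithm*

Fix the correct guess. Let $F_i=\{c\in\mathcal M:d(c,\lambda_i)\le r_i\}$ and $t_i(v,c)=\max(d(v,c),\ell_i(v))$. Let $\Delta$ be a large constant depending on $\epsilon$.

We solve the following linear program in nonnegative variables. Here $S$ ranges over the nonempty subsets of $[k]$ of size at most $\Delta$, and $\mathbf c$ ranges over $\prod_{i\in S}F_i$:
$$\min\sum_{v\in P}w_v\sum_i\tau_{vi}$$
subject to
$$\begin{aligned}
&\textstyle\sum_i\mu_{vi}=1,\qquad \mu_{vi}=0\ \text{ if }v\notin P_i,\\
&\textstyle\sum_{\mathbf c}y_{S\mathbf c}=1,\qquad \sum_{i\in S}x_{viS\mathbf c}\le y_{S\mathbf c},\\
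&\textstyle\sum_{\mathbf c}x_{viS\mathbf c}=\mu_{vi},\qquad \sum_{\mathbf c}x_{viS\mathbf c}\,t_i(v,c_i)=\tau_{vi}\qquad(i\in S).
\end{aligned}$$
The solution $O$ shows that the optimum is at most $(1+\epsilon)Z$. Write $LP(v)=\sum_i\tau_{vi}$. For $\mu_{vi}>0$, write $t_{vi}=\tau_{vi}/\mu_{vi}$, so that $t_{vi}\ge\ell_i(v)$.

FINAL ALGORITHM.

*Step* 1. For each guess, solve the linear program.

*Step* 2. Try each partition of $[k]$ into *pieces* of size at most $\Delta$, each set of *closed* indices, and each choice of one *substitute* in $P$ per closed index.

*Step* 3. For each piece $S$, independently draw $\mathbf c$ according to $y_S$. Open $c_i$ if $i$ is not closed, and open its substitute otherwise. Derandomize these draws by conditional expectations.

*Step* 4. Return the cheapest solution found.

The algorithm is FPT and opens at most $k$ facilities.

Because Step 2 is exhaustive, it suffices to exhibit a good *plan*. A plan consists of a partition and a random choice of closed indices and substitutes, made independently in different pieces.

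A plan may declare an index $i$ to be *covered* by a substitute $b$ of its piece, provided that $\ell_i(b)\le2r_i$. The *excess* of $i$ is then $e_i=\ell_i(b)$. Closed indices must be covered. An uncovered index has excess $e_i=2r_i$.

By Lemma 4.2(b) and (c), the resulting solution $C$ satisfies
$$d(v,C)\le\ell_i(v)+e_i+\operatorname{err}(v)\qquad\text{whenever }\mu_{vi}>0, \tag{3}$$
where $\operatorname{err}(v)\ge0$ and $\sum_vw_v\operatorname{err}(v)\le\epsilon Z$ in every outcome.

For the analysis, each piece $S$ *offers* $v$ at most one index. Given $\mathbf c$, it offers $i$ with probability $x_{viS\mathbf c}/y_{S\mathbf c}$. Thus $i$ is offered with probability $\mu_{vi}$, and conditioned on this, $d(v,c_i)$ has mean at most $t_{vi}$.

Let $Y_{vi}=t_{vi}$ if $i$ is offered and not closed, and $Y_{vi}=t_{vi}+e_i$ otherwise. Let $Y_v$ be the minimum of $Y_{vi}$ over the indices with $\mu_{vi}>0$. Conditioning on the offers and on the outcome of the plan gives
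$$\mathbb E\operatorname{cost}(C)\le\sum_vw_v\,\mathbb EY_v+\epsilon Z. \tag{4}$$

### 4.3. *Proof of Approximation Factor*

We measure how well a plan treats index $i$ by a single number $N_i$. For $0<m\le1$, let $h_i(m,s)=1$ if $s<0$. For $s\ge0$, let
$$h_i(m,s)=\Pr[i\text{ closed},\ e_i>s]+(1-m)\Pr[i\text{ not closed},\ e_i>s].$$
Put
$$\phi_i(m,s)=\begin{cases}h_i(m,s)^{1/m},&m<1/2,\\ \max_{m\le m'\le1}h_i(m',s)^{1/m'},&m\ge1/2,\end{cases}
\qquad
\kappa(m)=\begin{cases}0.47,&m\le0.45,\\0.548-0.18m,&m>0.45,\end{cases}$$
and define
$$N_i=\sup_m\frac1{\kappa(m)}\int_0^\infty\phi_i(m,s)\,ds .$$
The function $\kappa$ is nonincreasing. The number $N_i$ is a convex function of the *law* of $i$, by which we mean the joint distribution of $e_i$ and the event that $i$ is closed.

The next lemma allows any correlation inside a piece. The offers of a piece are mutually exclusive, and this pays for the correlation.

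LEMMA 4.3. *Suppose that in each piece, with probability at least $1/e$, no index is covered. Then*
$$\mathbb EY_v\le LP(v)\Big(1+\sum_{i:\,\mu_{vi}>0}\mu_{vi}\,\kappa(\mu_{vi})\frac{N_i}{t_{vi}}\Big).$$

*Proof.* Drop the subscript $v$, ignore indices with $\mu_i=0$, and fix $x\ge0$. For a piece $S$ and $i\in S$, put
$$\mu_S=\sum_{j\in S}\mu_j,\qquad m_i=\max\big(\mu_i,\min(\mu_S,\tfrac12)\big),\qquad A_i=\phi_i(m_i,x-t_i)^{1/2}.$$
Let $\bar A=\sum_{i\in S}\mu_iA_i/\mu_S$. We claim that
$$H_S:=\Pr[Y_i>x\text{ for all }i\in S]\le\bar A^{\,2\mu_S}. \tag{5}$$

Let $\mathcal E$ be the event that $t_i+e_i>x$ for all $i\in S$. Let $J_i$ indicate that $t_i\le x$ and $i$ is not closed. Since the offers are exclusive,
$$H_S=\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(1-\sum_{i\in S}\mu_iJ_i\Big)\Big].$$
Put $g_i(m)=\mathbb E[\mathbf 1_{\mathcal E}(1-mJ_i)]$. For $m\le1$ we have $g_i(m)\le h_i(m,x-t_i)$.

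*Case* (a). $\mu_S\le1/2$. Then
$$H_S=\sum_i\frac{\mu_i}{\mu_S}g_i(\mu_S)\le\sum_i\frac{\mu_i}{\mu_S}A_i^{2\mu_S},$$
and (5) follows by concavity.

*Case* (b). $\mu_S>1/2$. We may assume that $\Pr[\mathcal E]>0$. All excesses are largest when no index is covered, so $\mathcal E$ contains that event.

We first show that $g_i(m)\le A_i^{2m}$ for all $m\ge m_i$. This is clear if $m\le1$ or $t_i>x$. Otherwise let $\beta=g_i(1)\le A_i^2$. Since $\beta\ln\beta\ge-1/e$,
$$g_i(m)\le\beta-(m-1)/e\le\beta^m\le A_i^{2m}.$$

Put $\nu_i=2\mu_i$ and $\nu=2\mu_S>1$. For any probability vector $\alpha$ on $S$ with $\alpha_i\le\nu_i$, taking $m=\mu_i/\alpha_i$ gives
$$H_S\le\sum_i\alpha_iA_i^{\nu_i/\alpha_i},$$
where terms with $\alpha_i=0$ are zero. The minimum of the right side over $\alpha$ is continuous in the $A_i$. So in bounding it we may assume that $0<A_i<1$.

Choose $y\in(0,1)$ so that the numbers $\alpha_i=\nu_i\min(1,\ln A_i/\ln y)$ sum to 1. This is possible because their sum tends to 0 as $y\to0$, and to $\nu$ as $y\to1$. Let $B_i=\max(A_i,y)$, and let $\bar B$ be the corresponding weighted mean. Then $y=\prod_iB_i^{\nu_i}\le\bar B^{\nu}$. Hence
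$$\sum_i\alpha_iA_i^{\nu_i/\alpha_i}=y-\sum_i\nu_i(B_i-A_i)\le\bar B^\nu-\nu(\bar B-\bar A)\le\bar A^\nu .$$
This proves (5).

The pieces are independent. By the AM–GM and Cauchy–Schwarz inequalities,
$$\Pr[Y_v>x]=\prod_SH_S\le\Big(\sum_i\mu_iA_i\Big)^2\le LP(v)\sum_i\frac{\mu_iA_i^2}{t_i}.$$
Finally, $\int_0^\infty A_i^2\,dx\le t_i+\kappa(m_i)N_i\le t_i+\kappa(\mu_i)N_i$. Integrating over $x$ completes the proof. ∎

Say that $i$ has the law $(p,q)$ *at level* $\ell\in[r_i,2r_i]$ if it is closed with probability $p$, is covered with probability $q\ge p$, and has excess $\ell$ when covered.

LEMMA 4.4. *At level $\ell$, the law $(0.2,0.4)$ has $N_i\le\ell$. The laws $(0.2,0.2)$ and $(0.32,0.4)$ have $N_i\le1.165\,\ell$. The law $(0.08,0.4)$ has $N_i\le0.855\,\ell$.*

*Proof.* Let $U_g(m)=(1-gm)^{1/m}$ and $V_y(m)=(y(1-m))^{1/m}$. The function $U_g$ is decreasing, and $2r_i\le2\ell$. So for $m<1/2$,
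$$\int_0^\infty\phi_i(m,s)\,ds\le\ell\,\big(U_{1-p}(m)+V_{1-q}(m)\big).$$
The same holds for every $m$ if $V_{1-q}(m)$ is replaced by the maximum of $V_{1-q}$.

Both functions can be bounded by tangent lines. For $g\le1$, the coefficient of $(gm)^j$ in $U_g''/U_g$ is
$$-g^3\frac{(j+1)(j+2)}{j+3}+g^4\sum_{a+b=j}\frac{(a+1)(b+1)}{(a+2)(b+2)}<0,$$
so $U_g$ is concave. The function $V_y$ lies below each tangent $\Lambda$ with nonnegative slope and intercept. Indeed, $m\ln\Lambda(m)-\ln(y(1-m))$ is then convex and has a double zero. Rounding the tangents up gives the following bounds.

| Bound | Tangent near $m=$ |
|---|---|
| $U_{0.8}\le0.458-0.189m$ | 0.33 |
| $U_{0.8}\le0.466-0.21m$ | 0.44 |
| $U_{0.68}\le0.545-0.21m$ | 0.69 |
| $U_{0.92}\le0.4015-0.196m$ | 0.165 |
| $U_{0.92}\le0.4225-0.26m$ | 0.45 |
| $V_{0.6}\le0.196m$ | 0.377 |
| $V_{0.6}\le0.093$ | 0.577 |
| $V_{0.8}\le0.089+0.189m$ | 0.326 |
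| $V_{0.8}\le0.162$ | 0.45 |

The integral divided by $\ell$ is therefore at most the following.

| Law | $m\le0.45$ | $m>0.45$ |
|---|---|---|
| $(0.2,0.4)$ | $0.462$ | $0.559-0.21m$ |
| $(0.2,0.2)$ | $0.547$ | $0.628-0.21m$ |
| $(0.32,0.4)$ | $0.545$ | $0.638-0.21m$ |
| $(0.08,0.4)$ | $0.4015$ | $0.5155-0.26m$ |

Each entry is at most the claimed multiple of $\kappa(m)$. ∎

*Proof of Theorem* 4.1. For the pairs $(v,i)$ with $w_v\mu_{vi}>0$, define
$$\omega_{vi}=w_vLP(v)\,\mu_{vi}\kappa(\mu_{vi}),\qquad W_i=\sum_v\frac{\omega_{vi}}{\ell_i(v)},\qquad s_{vi}=\frac{\omega_{vi}}{\ell_i(v)W_i}.$$
An index with $W_i=0$ forms its own piece and is never covered. Every other index has $\sum_vs_{vi}=1$. By (4) and Lemma 4.3, it is enough to find a plan that satisfies the hypothesis of that lemma and has
$$\sum_iW_iN_i\le(0.47+O(\epsilon))\sum_vw_vLP(v).$$

We build the plan from three kinds of *gadgets*.

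* $\mathrm{Even}(v,i,j)$ opens $v$ with probability 0.4, covering $i$ and $j$. It then closes exactly one of them, each with overall probability 0.2.
* $\mathrm{Uneven}(v,i,j)$ does the same, but closes $i$ with probability 0.32 and $j$ with probability 0.08.
* $\mathrm{Lone}(i)$ replaces $i$ by $\lambda_i$ with probability 0.2. Its level is $r_i$.

The *price* of a gadget is the sum, over its indices $i$, of $W_i$ times the bound on $N_i$ from Lemma 4.4.

*A fractional choice of gadgets.* For each $v$ we create weighted gadgets, in such a way that those containing $i$ have total weight $s_{vi}$.

If $\ell_i(v)>2r_i$, we use $\mathrm{Lone}(i)$ with weight $s_{vi}$. Here the bound on $N_i$ is $1.165r_i\le0.855\,\ell_i(v)$. Among the remaining indices, let $i$ have the largest $s_{vi}$.

*Case* (a). $s_{vi}$ is at most the sum of the other remaining values. Lay the remaining values around a circle as arcs, and pair antipodal points. This divides them among Even gadgets. The weighted price created by $v$ is at most $\sum_j\omega_{vj}\le0.47\,w_vLP(v)$.

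*Case* (b). Otherwise, use $\mathrm{Uneven}(v,i,j)$ with weight $s_{vj}$ for each other remaining $j$. Use $\mathrm{Lone}(i)$ for the rest of $s_{vi}$. With $m=\mu_{vi}$, the weighted price is at most $w_vLP(v)$ times
$$1.165\,m\kappa(m)+0.855\cdot0.47\,(1-m).$$
For $m\le0.45$ this is at most $0.47\cdot0.9945$. For $m>0.45$ it equals $0.40185+0.23657m-0.2097m^2$, which is below $0.469$.

We now have a weighting in which each index lies in gadgets of total weight 1, and whose price is at most $0.47\sum_vw_vLP(v)$.

*From the weighting to a plan.* Pass to a cheapest vertex of the polytope of all such weightings. A connected component of its support has no more gadgets than indices. If some index lies in only one gadget, that gadget has weight 1 and is the whole component. Otherwise the component is a cycle of two-index gadgets. Linear independence forces this cycle to be odd, so all its weights are $1/2$.

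Each single gadget becomes a piece. On a cycle, color the gadgets properly with three colors. Select each color with probability 0.2, and no color with probability $0.4>1/e$. Each gadget of the selected color opens its point and closes one of its two indices, in the prescribed proportion. The law of each index is then the average of its two gadget laws. By convexity, $\sum_iW_iN_i$ is at most the weighted price.

It remains to cut the cycles with more than $\Delta$ indices. Delete gadgets so as to leave paths with at most $\Delta$ indices, each gadget being deleted with probability at most $2/\Delta$. Each path is a piece with its own random color. When the color of a deleted gadget is selected, its endpoint $i$ is replaced by $\lambda_i$ with probability $1/2$.

This substitutes two Lone gadgets for the deleted one, which multiplies its price by at most $1.165/0.855$. Taking $\Delta\ge1/\epsilon$ and rescaling $\epsilon$ completes the proof. ∎

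COROLLARY 4.5. *Given* (F1), *and unless $NP\subseteq BPP$, randomized FPT algorithms achieve a strictly smaller approximation factor for complete metric $k$-median than randomized polynomial time algorithms.*

*Proof.* Combine Theorems 3.1 and 4.1. ∎

## 5. THE EXACT THRESHOLD FOR DISTANCES 1, 2, AND 3

We now match Theorem 3.2 on the class of metrics in which our hard instances lie. For this, some substitutes must cover three indices.

THEOREM 5.1. *For every fixed $\epsilon>0$, there is a randomized FPT algorithm with factor $29/20+\epsilon$ for complete metric $k$-median when all nonzero distances are* 1, 2, *or* 3.

*Proof.* If $n\le k/\epsilon$, use exhaustive search. Otherwise do not scale the metric, and set $d(v,v)=1$. This changes costs by at most $k\le\epsilon n$. By Hoeffding's inequality and a union bound, a uniform sample of size $O(k\log n/\epsilon^2)$ is a coreset for the modified distances.

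In Lemma 4.2, guess $r_i=d(o_i,\lambda_i)$ exactly, and round $\ell_i$ up to integers. Properties (a)–(c) are preserved. We run the algorithm of Subsection 4.2 and exhibit a better plan, in which every index is closed with probability exactly 0.2. Say that $i$ is *near* $v$ if $\ell_i(v)=1$, which forces $r_i=1$.

*Triples.* Choose a maximal family of disjoint triples of indices, each near a common point of $P$. Each triple is a piece. With probability 0.6 it opens that point, covers all three indices, and closes a random one of them.

Call the other indices *free*. By maximality, each point of $P$ is near at most two free indices. Let $\Gamma$ be the graph joining two free indices if they are near a common point of $P$.

*Free indices.* We claim that each nonisolated vertex of $\Gamma$ can distribute one unit among its neighbors, so that the amounts $R_j$ received satisfy $R_i+R_j\ge2$ on every edge.

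By the minimax theorem and continuity, it suffices to achieve this on average for arbitrary positive edge weights $a_{ij}$. Let $a_i=\sum_ja_{ij}$, and let $i$ send $a_{ij}/a_i$ to $j$. Then
$$\sum_{ij\in\Gamma}a_{ij}(R_i+R_j)=\sum_ja_jR_j=\sum_{ij\in\Gamma}a_{ij}\Big(\frac{a_j}{a_i}+\frac{a_i}{a_j}\Big)\ge2\sum_{ij\in\Gamma}a_{ij},$$
which proves the claim.

By integrality of flows, we can randomly give each nonisolated vertex one arc to a neighbor, so that the in-degree of each $j$ has mean $R_j$ and is always $\lfloor R_j\rfloor$ or $\lceil R_j\rceil$. Where more than two arcs enter a vertex, keep only two. Let $k_j$ be the number of arcs now entering $j$, and put
$$q_j=0.2(1+k_j),\qquad Q_{ij}=(1-q_i)(1-q_j).$$

Every edge has $\mathbb EQ_{ij}\le0.36$. This is immediate if $R_i,R_j\ge1$, or if one of them is at least 2. In the remaining case we may assume that $k_i\in\{1,2\}$ and $k_j\in\{0,1\}$. For these four patterns, $Q_{ij}\le0.36-0.12(k_i+k_j-2)$, and we take expectations.

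Out-degrees are at most 1 and in-degrees at most 2. So each component consists of binary trees attached to a root or a cycle. Let $L=\lceil1/\epsilon\rceil$. Delete the tree arcs whose depth lies in a random residue class modulo $L$. Cut each cycle longer than $L$ at random into paths with at most $L$ vertices.

The resulting components have at most $\Delta=L2^{L+1}$ vertices, and they are the remaining pieces. Each arc is deleted with probability $O(\epsilon)$. After recomputing the $q_j$, we have
$$\mathbb EQ_{ij}\le0.36+O(\epsilon). \tag{6}$$

If $i$ has an arc to $j$, its substitute is a point near both, and it covers both. Otherwise its substitute is $\lambda_i$, which covers $i$.

The substitute of an index shares a covered index with the substitutes of at most four others. So we can color the indices with five colors, giving different colors to any two whose substitutes cover a common index. Each piece closes the indices of one uniformly random color. Then $j$ is closed with probability 0.2 and covered with probability $q_j$.

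*The cost of a client.* Fix $v$, and ignore the term $\operatorname{err}(v)$ in (3). Put $x_i=(2\mu_{vi}-\tau_{vi})^+$ and $x=\sum_ix_i$. Then $x\le1$ and $LP(v)\ge2-x$. With probability at least $x_i$, index $i$ is offered to $v$ at distance 1. Also, $x_i>0$ implies that $i$ is near $v$.

Suppose first that $x=0$, so that $LP(v)\ge2$. If $LP(v)\ge2.1$, then $3\le1.45\,LP(v)$. Otherwise the probabilities of the offers at distance at most 2 sum to at least 0.45. The expected distance is then at most $2+e^{-0.36}<1.45\,LP(v)$.

Now let $x>0$. Consider the $D$ pieces $S$ that contain an index with $x_i>0$. Put $\hat x_S=\sum_{i\in S}x_i/x$, and let $q_S$ be the largest probability with which such an index of $S$ is covered. If one of these indices is covered, then $v$ is served within distance 2, by (3). Hence the expected distance is at most $1+G(x)$, where
$$G(z)=\prod_S(1-0.8z\hat x_S)+\prod_S(1-q_S)(1-z\hat x_S).$$
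The function $G$ is convex on $[0,1]$, and $G(0)\le1.8$. If $\mathbb EG(1)\le0.45+O(\epsilon)$, the expected distance is therefore at most
$$2.8-1.35x+O(\epsilon)\le(1.45+O(\epsilon))(2-x),$$
which proves the theorem.

By the AM–GM inequality,
$$G(1)\le(1-0.8/D)^D+(1-1/D)^D\prod_S(1-q_S).$$
A triple contributes a factor 0.4 to the last product. At most two of the pieces are not triples, and each of these contributes at most 0.8.

*Case* (a). $D=1$ or $D\ge4$. For $D=1$ the bound is 0.2. For $D\ge4$ it is at most $(1-0.8/D)^D+0.64\cdot0.4^{D-2}/e$. This is below $0.448$ for $D=4$, and below $0.431+0.016$ for $5\le D\le8$. For $D\ge9$ it is below $e^{-0.8}+0.0004<0.45$.

*Case* (b). $D\in\{2,3\}$, and at most one piece is not a triple. The bound is at most $0.44$ for $D=2$ and at most $0.433$ for $D=3$.

These two cases cover every outcome of the plan, unless two free indices $i,j$ have $x_i,x_j>0$ and at most one of the pieces is a triple. That condition does not depend on the random arcs, and under it $ij$ is an edge of $\Gamma$. We treat such clients separately.

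*Case* (c). There is no triple. Then $G(1)\le0.36+0.25\,Q_{ij}$, whether or not $i$ and $j$ share a piece. By (6), the expectation is at most $0.45+O(\epsilon)$.

*Case* (d). There is one triple. If $i$ and $j$ lie in different pieces, then $G(1)\le0.3944+0.1186\,Q_{ij}$. If they share a piece, then $G(1)\le0.36+0.1\sqrt{Q_{ij}}$, which is smaller. By (6), the expectation is at most $0.438+O(\epsilon)$. ∎

COROLLARY 5.2. *Under the randomized ETH, the approximation threshold of randomized FPT algorithms for complete metric $k$-median with distances* 1, 2, *and* 3 *is exactly* $29/20$.

*Proof.* Combine Theorems 3.2 and 5.1. ∎
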